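# Undecidability of existence and uniqueness for a quasi-linear matrix equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the matrix equation $AX+XB+f(X)C=D$ with $f(X)=\operatorname{trace}(\exp(-X))$, we prove that no algorithm can decide whether a real solution exists when $A$, $B$, $C$ and $D/\pi$ are rational matrices. This already holds in one fixed, large dimension, with $A,B,C$ fixed and all four matrices symmetric positive definite. With $C$ negative definite instead, uniqueness of the solution is undecidable, and so is global convergence of the fixed point iteration. For entirely rational data we prove that existence is NP-hard in a fixed dimension; its decidability remains open.

## 1. The problem

We study the real solutions $X\in\mathbb R^{n\times n}$ of
$$
AX+XB+f(X)C=D,\qquad f(X)=\operatorname{trace}(\exp(-X)).\tag{1.1}
$$
The data are real $n\times n$ matrices, $C\ne0$, and the spectra of $A$ and $-B$ are disjoint. The operator $\mathcal L(X)=AX+XB$ can then be inverted. With $M=\mathcal L^{-1}(D)$ and $N=-\mathcal L^{-1}(C)$, the solutions of (1.1) are the matrices $M+\rho N$ such that
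$$
\rho=f(M+\rho N),\qquad \rho\in\mathbb R.\tag{1.2}
$$

Porcelli and Simoncini [10] introduced equations of this form, for general scalar functions $f$, and sought existence and uniqueness conditions together with solution methods. They obtained explicit answers for linear $f$ and for some traces of powers. For the function in (1.1) they proved a local convergence result for a fixed point iteration, assuming among other things that $N$ is diagonalizable with nonnegative eigenvalues. Since (1.2) has a single real unknown, one might expect a general solvability test to exist.

We show that there is none. For every recursively enumerable set $S\subseteq\mathbb N$, we construct rational symmetric positive definite matrices $A,B,C,D_0$ and a rational diagonal matrix $D_1\succeq0$ such that (1.1) with $D=\pi(D_0+tD_1)$ is solvable exactly when $t\in S$. For a suitable $S$, existence is thus undecidable, and there is no computable bound on the norm of the smallest solution. A second family, with $C$ negative definite, does the same for uniqueness and for global convergence of the fixed point iteration. By contrast, if $A=B\succ0$ and $C,D$ are symmetric, there are never more than two solutions.

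These are worst case results. The dimension is very large, and $N$ is not diagonalizable over the reals when $S$ is nonempty. The undecidability proof also needs the factor $\pi$ in $D$. Without it we obtain NP-hardness in a fixed dimension.

The closest earlier work is that of Richardson [12], Wang [13] and Laczkovich [7] on real roots of elementary functions. We borrow two devices from Richardson: sweeping many variables with functions such as $x\sin x^3$, and penalizing the distance from the integers with a dominating polynomial. Those proofs rely on nested sines. For instance, the functions in [7] are generated by $x$, $\sin x^k$ and $\sin(x\sin x^k)$, with no use of $\pi$. Nesting is not available in (1.2), whose right-hand side is a sum of exponentials of algebraic functions, all with coefficient one. If $M$ and $N$ commute, (1.2) is a question about an exponential polynomial, as in the continuous Skolem problem. NP-hardness and conditional decidability results for problems of that kind are given in [1, 3], where decidability is left open. Undecidable questions on matrix products, such as mortality [11], involve words of unbounded length, which do not occur here either.

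The proof has three steps. We first test integrality without nesting. We then realize the test, up to a negligible error, as the trace of the exponential of a linear pencil. Finally, we embed that pencil in a Sylvester equation with symmetric data.

Throughout, $\mathbb N=\{0,1,\dots\}$, and $\|\cdot\|$ is the Euclidean norm or the spectral norm. The symbols $Y\succ0$ and $Y\succeq0$ include symmetry. We write $Y^{\rm sym}=(Y+Y^T)/2$ and $Y^{\rm skew}=(Y-Y^T)/2$, and $\otimes$ is the Kronecker product. For real $m\times m$ matrices we use the bounds
$$
\|e^Y\|\le e^{\lambda_{\max}(Y^{\rm sym})},\qquad |\operatorname{trace}(e^Y)|\le m\,e^{\lambda_{\max}(Y^{\rm sym})};\tag{1.3}
$$
see [5, Chapter 10].

## 2. The case of a finite solution set

We begin with two settings in which standard arguments apply. They delimit the results that follow.

**Proposition 2.1.**

i) *If $A=B\succ0$ and $C,D$ are symmetric, then (1.1) has at most two solutions. It has exactly one if $-C\succ0$.*

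ii) *If $N$ is diagonalizable with real eigenvalues, then (1.1) has finitely many solutions.*

*Proof.* Let $\varphi(\rho)=f(M+\rho N)$, an analytic function.

In i), $M$ and $N$ are symmetric, so $\varphi$ is positive and convex [2, Theorem 2.10]. Three roots of (1.2) would force $\varphi(\rho)=\rho$ on an interval, hence everywhere, contradicting positivity. If $-C\succ0$, then $N\succ0$ and $\varphi$ is decreasing, which gives exactly one root.

For ii), let $P_\nu(\varepsilon)$ be the spectral projector of $N+\varepsilon M$ for the eigenvalues near an eigenvalue $\nu$ of $N$. It is analytic at $\varepsilon=0$ [6, Chapter II]. Since $\nu$ is semisimple,
$$
(N+\varepsilon M-\nu I)P_\nu(\varepsilon)=\varepsilon K_\nu(\varepsilon)
$$
with $K_\nu$ analytic. For large $|\rho|$ we therefore have
$$
\varphi(\rho)=\sum_\nu e^{-\nu\rho}g_\nu(1/\rho),\qquad g_\nu=\operatorname{trace}(P_\nu e^{-K_\nu}).
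$$
Thus $\varphi(\rho)-\rho$ is a finite sum of distinct real exponentials, with coefficients meromorphic at infinity and not all zero. One term dominates as $\rho\to+\infty$, and one as $\rho\to-\infty$. The roots lie in a bounded interval and are finite in number. ∎

**Remark 2.2.** Exchanging the trace and the exponential makes the problem elementary. For $f(X)=\exp(-\operatorname{trace}X)$, equation (1.2) reads $\rho e^{\rho\operatorname{trace}N}=e^{-\operatorname{trace}M}$. It is solvable if and only if $-\operatorname{trace}(N)\,e^{1-\operatorname{trace}M}\le1$.

## 3. Integer vectors from one real variable

If $a$ is near an integer $m$, the ratio of two sines recovers $a^2-m^2$ up to sign. Whether this number is near an integer can then be read from $\sin(\pi a^2)$, with no composition of sines.

**Lemma 3.1.** *Let $a=m+\delta\ge1$, with $m\in\mathbb Z$ and $|\delta|\le1/2$, and let $v=\sin(\pi a)/\sin(\pi/(2a))$. Then*
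$$
|v-(-1)^m(a^2-m^2)|\le 7(1+|v|)^3/a^2 .
$$

*Proof.* Put $\operatorname{sinc}x=\sin(x)/x$. For $|x|\le\pi/2$ we have $2/\pi\le\operatorname{sinc}x\le1$ and $1-\operatorname{sinc}x\le x^2/6$. Now
$$
v=(-1)^m\,2a\delta\,\vartheta,\qquad \vartheta=\frac{\operatorname{sinc}(\pi\delta)}{\operatorname{sinc}(\pi/(2a))}\ge\frac2\pi .
$$
Hence $a|\delta|\le|v|$, and
$$
|\vartheta-1|\le\frac{\pi^3}{12}\max\Big\{\delta^2,\frac1{4a^2}\Big\}\le\frac{3(1+|v|)^2}{a^2}.
$$
Since $a^2-m^2=2a\delta-\delta^2$, the quantity to be bounded is at most $2|v|\,|\vartheta-1|+v^2/a^2$, and the result follows. ∎

Let $Q(u,\tau)$ be a nonzero polynomial with integer coefficients in $u=(u_0,\dots,u_k)$ and $\tau$. In this section and the next, constants depend only on $Q$. For $s\ge1$ and $j=0,\dots,k$, define
$$
a_j=s^{3^j},\qquad d_j=\sin\frac{\pi}{2a_j},\qquad v_j=\frac{\sin(\pi a_j)}{d_j},
$$
and note that $d_j\ge1/a_j$. Further, set
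$$
v=(v_0,\dots,v_k),\qquad V=1+\|v\|^2,\qquad \chi=d_0^2+\sum_{j=0}^k\sin^2(\pi a_j^2).
$$

**Proposition 3.2.** *There are positive integers $K,h,\kappa_0$, with $h\ge\deg Q$, such that*
$$
\Phi(s,\tau)=Q(v,\tau)+KV^h\chi
$$
*has the following properties for all $\tau\in[0,1]$.*

i) *For every $s\ge1$ there is $u\in\mathbb Z^{k+1}$ with $\Phi(s,\tau)\ge Q(u,\tau)-1/4$.*

ii) *For every $u\in\mathbb Z^{k+1}$ and every $T\ge(2+\|u\|)^{\kappa_0}$, there is $s\in[T,2T]$ with $|\Phi(s,\tau)-Q(u,\tau)|\le1/4$.*

*Proof.* For i), let $u$ be an integer vector nearest to $v$. We have $\operatorname{dist}(a_j^2,\mathbb Z)\le|\sin(\pi a_j^2)|\le\sqrt\chi$ and $a_j^{-2}\le d_0\le\sqrt\chi$. Lemma 3.1 thus gives
$$
|v_j-u_j|\le8(1+|v_j|)^3\sqrt\chi ,
$$
so that $\|v-u\|^2=O(V^3\chi)$. Since also $\|v-u\|=O(1)$, the mean value theorem yields
$$
|Q(v,\tau)-Q(u,\tau)|^2\le KV^h\chi
$$
for $h=\deg Q+3$ and a suitable integer $K$. The inequality $|x|\le x^2+1/4$ proves i).

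For ii), put $U=2+\|u\|$. By taking $\kappa_0$ large we may assume that $T/U$ exceeds any given constant. Let $m_0$ be an even integer nearest to $3T/2$, and define successively
$$
b_j=(m_j^2+u_j)^{1/2},\qquad m_{j+1}=\text{an even integer nearest to }b_j^3 .
$$
Then $|b_j-m_j|\le1$, $b_j\ge T$, and $b_{j+1}=b_j^3+O(1)$.

Choose $s=b_k^{1/3^k}$, so that $a_k=b_k$. Since $a_j=a_{j+1}^{1/3}$, downward induction gives $a_j=b_j(1+O(b_j^{-3}))$ for all $j$. In particular $s=a_0\in[T,2T]$, and
$$
a_j^2=m_j^2+u_j+O(1/T).
$$
It follows that $a_j|a_j-m_j|=O(U)$. Hence $m_j$ is the integer nearest to $a_j$, and $|v_j|\le\pi a_j|a_j-m_j|=O(U)$.

As $m_j$ is even, Lemma 3.1 gives $v_j=u_j+O(U^3/T)$. Moreover $\chi=O(T^{-2})$. Therefore $\Phi(s,\tau)-Q(u,\tau)=O(U^c/T)$ for a constant $c$. Since $U\ge2$, this is at most $1/4$ in modulus when $\kappa_0$ is large enough. ∎

We next clear the denominators. The function $\Phi\prod_jd_j^{2h}$ is a polynomial with integer coefficients in $\tau$ and in sines of the form $\sin(\pi p(s))=\cos(\pi(p(s)-1/2))$, with $p\in\mathbb Q[s,s^{-1}]$. We convert products of cosines into sums and multiply by a power of two to restore integer coefficients. Negative signs are absorbed by $-\cos(\pi p)=\cos(\pi(p+1))$, and terms may be repeated. This produces $g_l\in\mathbb N$ and $p_l\in\mathbb Q[s,s^{-1}]$ such that the function
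$$
G_\sigma(s,\tau)=\sum_{l=1}^L\tau^{g_l}\cos(\sigma p_l(s))
$$
satisfies, for $\sigma=\pi$ and some constant $\beta$,
$$
G_\pi(s,\tau)=\Omega(s)\,\Phi(s,\tau),\qquad \Omega(s)\ge s^{-\beta}\quad(s\ge1).\tag{3.1}
$$
Values $\sigma\neq\pi$ will only be needed in section 6.

## 4. The trace of the exponential of a pencil

The phases $p_l$ are nonlinear in $s$, whereas $M+\rho N$ is linear in $\rho$. We resolve this by letting $s$ be an algebraic function of the pencil parameter. Fix an integer $q\ge3$ such that all exponents in all $p_l$ lie in $[-(q-2),q-2]$. For $r>2$, the variable $s>1$ is henceforth defined by
$$
r=s^q+s^{-q}.
$$

**Proposition 4.1.** *There are rational matrices $Y_0,Y_1,E$, with $E\succeq0$ diagonal, and $\eta\in(0,1)$, such that as $r\to+\infty$*
$$
\operatorname{trace}\exp\big(\sigma(Y_0+rY_1-tE)\big)=2e^{\sigma s^{q-1}}\Big(G_\sigma(s,e^{-\sigma t})+O(e^{-\eta s^{q-1}})\Big),\tag{4.1}
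$$
*uniformly for $\sigma\in[3,4]$ and $t\ge0$.*

*Proof.* Let $Z$ be the $2q\times2q$ matrix of multiplication by $z$ modulo $z^q+z^{-q}-r$, in the basis $z^{-q+1},\dots,z^q$. Multiplying a basis element by $z^j$, with $|j|\le q$, gives $z^i$ with $-2q<i\le2q$. If this is not a basis element, one application of
$$
z^i=rz^{i-q}-z^{i-2q}\quad(i>q),\qquad z^i=rz^{i+q}-z^{i+2q}\quad(i\le-q)
$$
expresses it in the basis. Thus every $Z^j$ with $|j|\le q$ is affine in $r$, with integer coefficients. The eigenvalues of $Z$ are $\zeta s$ and $\zeta/s$, where $\zeta^q=1$.

Let $Y_0+rY_1$ be block diagonal, with blocks
$$
\begin{bmatrix}Z^{q-1}&-p_l(Z)\\ p_l(Z)&Z^{q-1}\end{bmatrix},\qquad l=1,\dots,L,
$$
and let $E$ have the corresponding blocks $g_lI$. The $l$th block has eigenvalues $z^{q-1}\pm \mathrm i\,p_l(z)$, where $z$ ranges over the eigenvalues of $Z$. The trace in (4.1) therefore equals
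$$
2\sum_ze^{\sigma z^{q-1}}\sum_{l=1}^Le^{-\sigma tg_l}\cos(\sigma p_l(z)).
$$
The term $z=s$ is the main term of (4.1). For $z=\zeta s$ with $\zeta\ne1$, we have $\operatorname{Re}z^{q-1}\le\cos(2\pi/q)s^{q-1}$. For $z=\zeta/s$, we have $|z^{q-1}|\le1$. In both cases $|p_l(z)|=O(s^{q-2})$, so these terms fit in the remainder. ∎

### 4.1. Passing to symmetric data

Call a triple $(Y_0,Y_1,E)$ of rational matrices *admissible* if $E\succeq0$ is diagonal and there are diagonal matrices $A,B$, with diagonal entries in $\{1,2\}$, for which $\mathcal L(Y_0)$ and $\mathcal L(Y_1)$ are symmetric. Admissibility is preserved when we append a rational $1\times1$ diagonal block to $Y_0$ and $Y_1$, and a zero to $E$; the matrices $A$ and $B$ are then extended by a one.

**Proposition 4.2.** *The triple in Proposition 4.1 can be chosen admissible.*

*Proof.* Let $A_0=\operatorname{diag}(1,1,2)$, $B_0=\operatorname{diag}(1,2,1)$, and
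$$
J=\begin{bmatrix}0&-26&27\\39&0&-38\\-18&19&0\end{bmatrix},\qquad
W=\begin{bmatrix}2&-2&0\\-3&5&-2\\0&-1&1\end{bmatrix}.
$$
Direct calculation gives
$$
A_0J+JB_0=\begin{bmatrix}0&-78&54\\78&0&-76\\-54&76&0\end{bmatrix},\qquad
A_0W+WB_0=\begin{bmatrix}4&-6&0\\-6&15&-4\\0&-4&3\end{bmatrix}.
$$
The vector $\mathbf 1$ of all ones satisfies $J\mathbf1=\mathbf1$ and $W\mathbf1=0$. The other eigenvalues of $W$ are $4\pm\sqrt7>1$.

Let the matrices of Proposition 4.1 have size $m$. Set $A=A_0\otimes I_m$ and $B=B_0\otimes I_m$, and for $Y\in\mathbb R^{m\times m}$ define
$$
\widehat Y=I_3\otimes Y^{\rm sym}+J\otimes Y^{\rm skew}.
$$
The Kronecker product of two skew-symmetric matrices is symmetric, so $\mathcal L(\widehat Y)$ is symmetric. So is $\mathcal L(W\otimes I_m)$. Hence, for any integer $\omega$, the triple
$$
\big(\widehat Y_0,\ \ \widehat Y_1-\omega\,W\otimes I_m,\ \ I_3\otimes E\big)
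$$
is admissible.

In the first Kronecker factor, pass to a real eigenvector basis of $W$ starting with $\mathbf1$. Then $W$ becomes $\operatorname{diag}(0,W')$ with $W'\succeq I_2$, and $J$ becomes block upper triangular with diagonal blocks $1$ and $J'$. Writing $Y=Y_0+rY_1$, the new pencil is block upper triangular with diagonal blocks $Y-tE$ and
$$
I_2\otimes Y^{\rm sym}+J'\otimes Y^{\rm skew}-\omega r\,W'\otimes I_m-t\,I_2\otimes E .
$$
For $r\ge1$ and $t\ge0$, the symmetric part of the last matrix is bounded above by $(c(1+r)-\omega r)I$, with $c$ independent of $\omega$. Take $\omega\ge2c$. By (1.3), this block contributes at most $2m$ in modulus to the trace, and (4.1) remains valid. ∎

### 4.2. The sign of the trace

We can now relate the sign of the trace to that of $Q$ on integer vectors. In the following statement, $R=\infty$ means that $\sigma=\pi$.

**Theorem 4.3.** *For every $Q$ as above, there are an admissible triple $(Y_0,Y_1,E)$ and positive integers $q,\kappa$ with the following property. Let $R\in[2,\infty]$, let $\sigma\in[3,4]$ satisfy $|\sigma-\pi|\le R^{-\kappa}$, and let $t\ge0$. Put $\tau=e^{-\sigma t}$ and*
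$$
F(r)=\operatorname{trace}\exp\big(\sigma(Y_0+rY_1-tE)\big).
$$

i) *If $Q(u,\tau)\ge1$ for all $u\in\mathbb Z^{k+1}$, then $F(r)\ge1$ for all real $r\le R$.*

ii) *Let $u\in\mathbb Z^{k+1}$ satisfy $|Q(u,\tau)|\ge1$, and let $(2+\|u\|)^\kappa\le T\le3^{-q}R$ with $T$ finite. Then $F(r)\operatorname{sign}Q(u,\tau)\ge2$ for some $r\in[T,3^qT]$.*

iii) *$|F(r)|\le e^r$ for all $r\ge\kappa$.*

*Proof.* Start from the triple of Proposition 4.2. Denote its size by $m$, and the left-hand side of (4.1) by $H(r)$. Choose $s_0\ge2$ such that, for $s\ge s_0$, the $O$-term in (4.1) is at most $s^{-\beta}/8$ in modulus and $e^{3s^{q-1}}s^{-\beta}\ge2$. Let $r_0=s_0^q+s_0^{-q}$.

We have $|G_\sigma-G_\pi|=O(|\sigma-\pi|s^q)$. For large $\kappa$, this difference is at most $s^{-\beta}/8$ whenever $r_0\le r\le R$, because then $2\le s\le R$. In this range, (3.1) and (4.1) show that
$$
|\Phi(s,\tau)|\ge\tfrac34\quad\Longrightarrow\quad H(r)\operatorname{sign}\Phi(s,\tau)\ge e^{3s^{q-1}}s^{-\beta}\ge2.\tag{4.2}
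$$

To control the range $r\le r_0$, choose integers $b\ge\|Y_1\|$ and $\theta\ge\|Y_0\|+2br_0+m$. Append the scalar block $\theta-br$ to the pencil. This gives the final triple, for which
$$
F(r)=H(r)+e^{\sigma(\theta-br)}.
$$
For $r\le r_0$ we have $|r|\le2r_0-r$. Thus (1.3) gives $|H(r)|\le m\Theta$, where
$$
\Theta=e^{\sigma(\|Y_0\|+2br_0-br)}\ge1 .
$$
The appended term is at least $e^{3m}\Theta\ge(m+1)\Theta$. Hence $F(r)\ge1$ for all $r\le r_0$.

Under the hypothesis of i), Proposition 3.2(i) gives $\Phi\ge3/4$ for all $s\ge1$. Then (4.2) yields $F(r)\ge1$ for $r_0\le r\le R$ as well.

For ii), take $\kappa\ge q\kappa_0$ and apply Proposition 3.2(ii) with $T^{1/q}$ in place of $T$. The resulting $s$ has $r\in[T,3^qT]$, and $\Phi(s,\tau)$ has the sign of $Q(u,\tau)$ and modulus at least $3/4$. Since $s\ge2^{\kappa/q}$, we may enlarge $\kappa$ to ensure that $s\ge s_0$ and $e^{3s^{q-1}}s^{-\beta}\ge2+e^{4\theta}$. The appended term lies in $(0,e^{4\theta}]$, so (4.2) proves the claim.

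Finally, (4.1) gives $F(r)=O(e^{4s^{q-1}})$, and $s^{q-1}\le r^{1-1/q}$. This proves iii) for large $\kappa$. ∎

## 5. The general case. Existence, uniqueness and convergence

We first turn an admissible triple of size $n$ into data for (1.1). For positive integers $\mu,\nu$, define
$$
C=\mathcal L(\nu I+Y_1),\qquad D_0=\mathcal L(\mu I-Y_0),\qquad D_1=\mathcal L(E).
$$
These matrices are rational and symmetric, and $D_1\succeq0$ is diagonal. Since $\mathcal L(I)=A+B\succ0$, we can choose first $\nu$ and then $\mu$ so that
$$
C\succ0,\quad \nu\ge\|Y_1\|,\quad D_0\succ0,\quad n\,\|\nu I+Y_1\|\,e^{\pi(\|Y_0\|-\mu)}\le\tfrac12 .\tag{5.1}
$$

Let $D=\sigma(D_0+tD_1)$ and
$$
X(\rho)=\mathcal L^{-1}(D-\rho C)=\sigma(\mu I-Y_0+tE)-\rho(\nu I+Y_1).
$$
With $F$ as in Theorem 4.3, we have
$$
\varphi(\rho):=f(X(\rho))=e^{\nu\rho-\sigma\mu}F(\rho/\sigma).\tag{5.2}
$$
For any real $\gamma\neq0$, the solutions of $AX+XB+\gamma f(X)C=D$ correspond bijectively to the roots of $\rho=\gamma\varphi(\rho)$. If $\gamma\ge e^{4\mu}$, then (5.2) and the inequality $e^{\nu\rho}>\rho$ give
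$$
\begin{aligned}
F(\rho/\sigma)\ge1\ &\Longrightarrow\ \gamma\varphi(\rho)>\rho,\\
F(\rho/\sigma)<0\ \text{ and }\ \rho>0\ &\Longrightarrow\ \gamma\varphi(\rho)<\rho .
\end{aligned}\tag{5.3}
$$

The remaining ingredient is the Davis–Putnam–Robinson–Matiyasevich theorem [9]. It states that for every recursively enumerable set $S'$ of integers there is $P\in\mathbb Z[u_0,\dots,u_k]$ such that $u_0\in S'$ if and only if $P(u)=0$ for some $u_1,\dots,u_k\in\mathbb Z$.

**Theorem 5.1.** *Let $S\subseteq\mathbb N$ be recursively enumerable. There exist a dimension $n$, diagonal matrices $A,B$ with diagonal entries in $\{1,2\}$, rational matrices $C\succ0$ and $D_0\succ0$, a rational diagonal matrix $D_1\succeq0$, and a positive integer $\gamma$, such that the following hold for every $t\in\mathbb N$ and $D=\pi(D_0+tD_1)$.*

i) *The equation*
$$
AX+XB+\gamma f(X)C=D
$$
*has no real solution if $t\notin S$, and infinitely many if $t\in S$.*

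ii) *The equation*
$$
AX+XB-f(X)C=D
$$
*has exactly one real solution if $t\notin S$, and infinitely many if $t\in S$. For $t\notin S$, the fixed point iteration*
$$
X^{(j+1)}=\mathcal L^{-1}\big(D+f(X^{(j)})C\big)
$$
*converges to the solution from every real $X^{(0)}$.*

*Proof.* Let $S'$ be the set of integers $u_0$ such that $|u_0e^{-\pi t'}-1|<1/4$ for some $t'\in S$. A strict inequality of this kind can be confirmed by a finite computation, so $S'$ is recursively enumerable. Let $P$ represent $S'$, and define
$$
Q(u,\tau)=3P(u)^2+64(\tau u_0-1)^2-2 .
$$
Take $\sigma=\pi$ and $\tau=e^{-\pi t}$.

Suppose that $t\in S$. The integer $u_0$ nearest to $e^{\pi t}$ satisfies $|\tau u_0-1|\le1/8$. It belongs to $S'$, and so it extends to an integer vector $u$ with $Q(u,\tau)\le-1$. We also have $Q(0,\tau)\ge62$.

Suppose that $t\notin S$, and let $u$ be any integer vector. If $P(u)\ne0$, then $Q(u,\tau)\ge1$. If $P(u)=0$, then $|u_0e^{-\pi t'}-1|<1/4$ for some integer $t'\ne t$. In that case $\tau u_0\ge\frac34e^\pi$ or $\tau u_0\le\frac54e^{-\pi}$, and again $Q(u,\tau)\ge1$.

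Theorem 4.3 with $R=\infty$ now provides one admissible triple, independent of $t$, such that
$$
\begin{aligned}
t\notin S\ &\Longrightarrow\ F(r)\ge1\ \text{ for all } r\in\mathbb R,\\
t\in S\ &\Longrightarrow\ \text{each of } F(r)\ge2,\ F(r)\le-2\ \text{ holds for arbitrarily large } r .
\end{aligned}\tag{5.4}
$$
Form $C,D_0,D_1$ as above, and choose an integer $\gamma\ge e^{4\mu}$. By (5.3) and (5.4), the function $\gamma\varphi(\rho)-\rho$ is positive everywhere if $t\notin S$, and changes sign infinitely often if $t\in S$. This proves i).

For ii), the scalar equation is $\rho=-\varphi(\rho)$. Let $t\in S$. At large $\rho$ with $F(\rho/\pi)\le-2$, formula (5.2) gives $-\varphi(\rho)>\rho$. At positive $\rho$ with $F(\rho/\pi)\ge2$, the reverse inequality holds. There are thus infinitely many roots.

Let $t\notin S$. Then $-\varphi$ maps $\mathbb R$ into $(-\infty,0)$. For $\rho\le0$, the symmetric part of $-X(\rho)$ is bounded above by $\pi(\|Y_0\|-\mu)I$, because $\nu\ge\|Y_1\|$ and $E\succeq0$. Using (1.3) and (5.1), we obtain
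$$
|\varphi'(\rho)|=\big|\operatorname{trace}\big((\nu I+Y_1)e^{-X(\rho)}\big)\big|\le\tfrac12,\qquad\rho\le0 .
$$
Hence $-\varphi$ is a contraction of $(-\infty,0]$, and it has exactly one real fixed point.

Finally, the iterates satisfy $X^{(j)}=X(\rho_j)$ for $j\ge1$, with $\rho_{j+1}=-\varphi(\rho_j)$. Since $\rho_j<0$ for $j\ge2$, they converge to the solution. ∎

**Corollary 5.2.** *Choose $S$ recursively enumerable but not recursive in Theorem 5.1. No algorithm with input $t$ decides whether the equation in i) has a real solution, whether the real solution in ii) is unique, or whether the iteration in ii) converges to one common limit from all real starting matrices. Moreover, there is no computable function $b(t)$ such that the equation in i), whenever solvable, has a solution with $\|X\|\le b(t)$.*

*Proof.* Each of the three decisions would determine whether $t\in S$.

A computable bound on $\|X(\rho)\|$ would give a computable bound on $|\rho|$. At a solution in i), formula (5.2) gives
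$$
F(\rho/\pi)=\gamma^{-1}e^{\pi\mu}\rho e^{-\nu\rho}\le1/e,
$$
whereas $F\ge1$ everywhere for $t\notin S$. Computing the minimum of $F$ on the resulting compact interval, to within $1/4$, would again decide whether $t\in S$. ∎

**Remark 5.3.** The difficulty does not come from testing real numbers for equality. There is a fixed gap in (5.4), and for $t\in S$ a solution can be found by scanning for a sign change and then bisecting. What cannot be computed is when to abandon the scan.

**Remark 5.4.** The factor $\pi$ can be moved from the data into the function. The proof of i) applies to every real $\gamma\ge e^{4\mu}$, and that of ii) applies with $-1$ replaced by any number in $[-1,0)$. Substitute $\pi X$ for $X$ and clear denominators. It follows that existence and uniqueness are undecidable for $f(X)=\operatorname{trace}(\exp(-\pi X))$ with symmetric *integer* matrices $A,B,C,D$ of one fixed size.

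## 6. Considerations on rational data

We return to $f(X)=\operatorname{trace}(\exp(-X))$. If $\pi$ is replaced by a rational approximation, Theorem 4.3 applies only on a bounded range of $r$. The length of this range is exponential in the number of digits, which is enough to encode an NP-complete problem. We use the theorem of Manders and Adleman [8], in the form given in [4, Problem AN8]: for positive integers $a,b,c$ written in binary, it is NP-complete to decide whether $ax^2+by=c$ has a solution in positive integers.

**Theorem 6.1.** *There are a fixed dimension $n$ and fixed rational matrices $A,B,C\succ0$ for which it is NP-hard to decide, given a rational $D\succ0$, whether (1.1) has a real solution.*

*Proof.* The map $\langle a,b\rangle=(a+b)^2+a$ is injective on pairs of positive integers. Define
$$
P=\big(u_0-\langle\langle a,b\rangle,c\rangle\big)^2+(ax^2+by-c)^2,
$$
where each of $a,b,c,x,y$ stands for one plus a sum of four squares of new unknowns. Every integer zero of $P$ has $u_0\ge1$. Let $w=\langle\langle a,b\rangle,c\rangle$ be the code of a given instance. By the four-square theorem, $P$ has an integer zero with $u_0=w$ exactly when the instance is solvable, and then it has one with $\|u\|\le3w$.

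Apply Theorem 4.3 to the fixed polynomial
$$
Q(u,\tau)=3P(u)^2+64u_0^2(\tau u_0-1)^2-2 .
$$
Put $T=(2+3w)^\kappa$ and $R=2\cdot3^qT$. In time polynomial in $\log w$, we can compute rational numbers $\sigma\in[3,4]$ and $t\ge0$ such that
$$
|\sigma-\pi|\le R^{-\kappa},\qquad \tau=e^{-\sigma t}=\frac{1+\varepsilon}{w},\qquad|\varepsilon|\le\frac1{8w}.
$$

If the instance is solvable, then $Q(u,\tau)\le-1$ for some integer vector with $\|u\|\le3w$.

If it is not, every integer zero of $P$ has $u_0\ne w$. For $1\le u_0\le w/2$ we have $u_0|\tau u_0-1|\ge7/16$. For $u_0>w/2$ with $u_0\ne w$, we have
$$
u_0|\tau u_0-1|=\frac{u_0}{w}\,\big|(u_0-w)(1+\varepsilon)+w\varepsilon\big|\ge\frac12\Big(\frac78-\frac18\Big)=\frac38 .
$$
Thus $Q(u,\tau)\ge1$ for all integer vectors $u$.

Fix $\mu,\nu$ and an integer $\gamma\ge e^{4\mu}$ for the triple of Theorem 4.3, as in section 5. Then append the scalar block $r-R/2$ to the pencil, which changes $F$ into
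$$
\widetilde F(r)=F(r)+e^{\sigma(r-R/2)}.
$$
For $r\ge R$, Theorem 4.3(iii) gives $\widetilde F(r)\ge e^{3r/2}-e^r\ge1$. For an unsolvable instance, Theorem 4.3(i) therefore gives $\widetilde F\ge1$ on the whole real line. For a solvable instance, Theorem 4.3(ii) gives a point $r\in[T,R/2]$ with $\widetilde F(r)\le-1$.

With the same $\mu$ and $\nu$, the appended block adds the diagonal entry $2(\nu+1)$ to $C$ and the diagonal entry $2\mu+R$ to $D_0$. Hence $A$, $B$ and $\gamma C$ are positive definite and independent of the instance. The matrix $D=\sigma(D_0+tD_1)$ is rational, positive definite, and computable in polynomial time.

Relations (5.2) and (5.3) hold with $\widetilde F$ in place of $F$. They show that $AX+XB+\gamma f(X)C=D$ has a real solution exactly when the instance is solvable. ∎

We have not been able to strengthen Theorem 6.1 to undecidability. Lemma 3.1 uses the fact that the square of an integer is an integer, and this ties the phases $\pi a$ and $\pi a^2$ to the exact period of the sine.

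## 7. Conclusions

Adding the single term $\operatorname{trace}(\exp(-X))\,C$ to a Sylvester equation allows it to represent every recursively enumerable set, with symmetric definite data and with $A,B,C,D/\pi$ rational. For this class of data, no checkable condition can be both necessary and sufficient for existence, or for uniqueness. Solution methods with complete guarantees must therefore use further structure, such as that in Proposition 2.1, or a prescribed search region. Two questions remain open: whether solvability is decidable for entirely rational data, and whether it is decidable for the data considered here when $N$ is diagonalizable over $\mathbb C$.
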